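# The Free-Target Discounted-Sum Problem in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertrand, Ghorpade, Rajasekaran, Rubin and Vardi recently studied the probability that the discounted sum in a Markov decision process (MDP) equals a given target. We ask what happens when no target is given. How small, and how large, can a controller make the *largest atom* of the payoff distribution, that is, the probability with which the payoff can be guessed? We consider finite MDPs with rational probabilities, integer rewards and an arbitrary rational discount factor $\lambda$.

The infimum over all strategies is rational and computable, and finite memory attains it whenever it is positive. Comparing it with a threshold is EXPTIME-complete when the rewards and $\lambda$ are written in unary.

The supremum over finite-memory strategies can be approximated, but it may be irrational, and whether it exceeds $1/2$ is undecidable. Deciding whether some finite-memory strategy has an atom, and whether one has zero variance, are both EXPSPACE-complete, and PSPACE-complete in unary. When $1/\lambda$ is an integer, infinite memory does not increase the supremum.

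## 1 Introduction

**Discounted sums with a given target.** For a rational $\lambda\in(0,1)$, the discounted sum of a bounded integer sequence $w$ is $\mathrm{DS}(w)=\sum_{i\ge0}w[i]\lambda^i$. The target discounted-sum problem (TDS) asks whether a given rational $t$ is the sum of some sequence over a given finite alphabet. Its decidability is open [5].

Bertrand et al. [3] showed that the obstacle disappears in finite Markov chains: almost every sequence that hits the target has only finitely many distinct suffix sums. They deduced two results. First, one can decide in polynomial time whether the payoff of a chain has an *atom*, a value of positive probability. Second, for an MDP and a given $t$, one can compute the least probability of hitting $t$, and the greatest one under finite memory.

**The free-target problem.** The first of these results quantifies over targets and the second over strategies. We quantify over both. For a strategy $\alpha$, let
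$$\mathrm{atom}(\alpha):=\sup_{t\in\mathbb R}\mathbb P^\alpha(\mathrm{DS}=t).$$
This is the best chance of guessing the payoff for someone who knows the strategy. Its negative logarithm is the min-entropy of the payoff [13]. A controller who wants a secret payoff minimizes it. A controller who must announce the payoff in advance maximizes it.

> **Problem (Free-Target Discounted-Sum).**
> **Given:** a finite MDP with rational probabilities and integer labels, and a rational $\lambda\in(0,1)$.
> **Compute:** $A^{\inf}:=\inf_\alpha\mathrm{atom}(\alpha)$ over all strategies, and $A^{\mathsf{FM}\text{-}\sup}:=\sup_\alpha\mathrm{atom}(\alpha)$ over finite-memory strategies.

As in [3], we restrict memory in the supremum because the unrestricted supremum $A^{\sup}$ is TDS-hard (see the end of Section 4).

Neither quantity is obtained by running the algorithms of [3] on each target. There are infinitely many candidate targets, and the minimizer must use one strategy against all of them. For example, a controller who chooses between two payoffs can avoid either one, yet $A^{\inf}=1/2$.

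**Minimizing the largest atom.** Our main result (Theorem 4) is that $A^{\inf}$ is rational and computable, with no restriction on strategies. The key is that waiting in an end component for a random time dissolves every atom but one. This leaves finitely many relevant targets, hence a linear program. For unary rewards and discount factor we solve it in exponential time, and we prove a matching EXPTIME lower bound.

**Maximizing the largest atom.** For the supremum, no finite set of targets suffices in general. We replace the unknown target by a word having that sum, and follow the difference between this word and the play with a single automaton that does not depend on the target. The question whether an atom exists, polynomial for chains, becomes EXPSPACE-complete for MDPs under finite memory. So does the question whether the payoff can be made constant (Theorem 9). The value $A^{\mathsf{FM}\text{-}\sup}$ can be approximated, but no algorithm decides whether it exceeds $1/2$ (Theorem 10). All our lower bounds hold for every fixed rational $\lambda\in(0,1)$.

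**More related work.** Mannor and Tsitsiklis [12] showed that, over a finite horizon, the existence of a zero-variance strategy is NP-hard and decidable in pseudo-polynomial time. Their algorithm tries every target, which an infinite horizon rules out.

Without control and without coincidences between sums, finding the largest atom amounts to finding a most probable string. That problem is NP-hard [11] and can be solved by pruning improbable prefixes [8]. Lemma 8 adapts this pruning, and we combine it with Clarkson's idea of collecting the constraints of a small basis [7].

Chatterjee, Saona and Ziliotto [6] proved that eventually periodic strategies are near-optimal in blind MDPs with long-run average objectives. Lemma 12 is a safety version with an explicit bound. The subset construction in Section 4 resembles those for synchronizing objectives [9]. Two of our lower bounds build on the hardness of value iteration [2] and on classical constructions for probabilistic automata [4, 14].

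## 2 Preliminaries

**Words.** Fix a finite alphabet $\Sigma\subset\mathbb Z$ and $\lambda=p/q$ in reduced form. Let $\mu=\max(1,\max_{d\in\Sigma}|d|)$. We write $w[i..j)$ for a factor, $w[i..]$ for a suffix, and $w-u$ for the letterwise difference. The notation $\mathrm{DS}$ also applies to finite words.

A *lasso* is a word $u=zv^\omega$, and its size is $\|u\|=|z|+|v|$. The denominator of its sum divides $q^{|z|}(q^{|v|}-p^{|v|})$, so it is at most $q^{\|u\|}$.

Let $L_t=\{w\in\Sigma^\omega\mid \mathrm{DS}(w)=t\}$. Let $L_t^{<\infty}$ consist of the words of $L_t$ with finitely many distinct *suffix sums* $\mathrm{DS}(w[i..])$.

**Markov decision processes.** An MDP $\mathcal M$ has a set $S$ of $n$ states, an initial state $s_{\mathsf{init}}$, a finite set $\mathit{Act}$ of actions, rational probabilities $P(s,a,s')$, and labels $\ell(s,a)\in\Sigma$. Let $\pi$ be its least positive transition probability. The *trace* of a play is its sequence of labels, and its *payoff* is the discounted sum of the trace.

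Strategies may randomize and depend on the history. A *finite-memory* strategy draws its action from the current state and the state of a deterministic finite automaton that reads the history.

*Pseudo-polynomial* means polynomial in $|\mathcal M|$, $q$ and $\mu$. An input is *unary* if $q$ and $\mu$ are written in unary. Probabilities and thresholds are always in binary.

**Proposition 1** (Bertrand et al. [3]).

1. *For every finite-memory strategy $\alpha$ and every real $t$, $\mathbb P^\alpha(L_t)=\mathbb P^\alpha(L_t^{<\infty})$.*
2. *In a finite strongly connected Markov chain, either the payoff has no atom, or all paths from the initial state have the same payoff.*
3. *The words over $\Sigma-\Sigma$ with sum $0$ and finitely many suffix sums are recognized by a deterministic safety automaton $\mathcal A$, constructible in pseudo-polynomial time. Its safe states form a set $F$ of $O(q^2\mu)$ rationals. It starts in $0$. On letter $d$ it moves from $c$ to $(c-d)/\lambda$ if this lies in $F$, and to an unsafe sink otherwise.*

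In particular, if $|z|=|z'|=i$ and $\mathcal A$ is safe after reading $z-z'$, then its state is
$$(\mathrm{DS}(z')-\mathrm{DS}(z))/\lambda^i. \tag{1}$$

An *end component* is a strongly connected sub-MDP that is closed under the transitions of its actions. The maximal end components (MECs) are disjoint and computable in polynomial time. Let $E$ be the set of their states, and let $\tau$ be the time of the first visit to $E$. The following facts are standard [1, 10].

**Proposition 2.**

1. *Let $B\subseteq S$. From any state, either a memoryless strategy surely avoids $B$, or every strategy reaches $B$ within $n$ steps with probability at least $\pi^n$. One can decide which in polynomial time. For $B=E$ the second case always holds.*
2. *The least and greatest probabilities of the language of a deterministic safety automaton are rational and computable in polynomial time. Deterministic finite-memory strategies attain them.*
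3. *Suppose that every strategy almost surely reaches a terminal state, from every state. Then the vectors of expected numbers of uses of the state-action pairs form the polytope of nonnegative solutions of the flow equations. Each solution is realized by the memoryless strategy that plays actions in proportion to it.*

**Reference words.** The automaton $\mathcal A$ serves for all targets at once.

**Lemma 3.** *If $L_t^{<\infty}\neq\emptyset$, then $t=\mathrm{DS}(u)$ for a lasso $u\in\Sigma^\omega$. Moreover, for every lasso $u\in\Sigma^\omega$ and $t=\mathrm{DS}(u)$:*

1. *$L_t^{<\infty}=\{w\in\Sigma^\omega\mid w-u\in L(\mathcal A)\}$.*
2. *The set $R_t$ of suffix sums of words of $L_t^{<\infty}$ has at most $\|u\|\,|F|$ elements. It is computable in time polynomial in $\|u\|$, $q$ and $\mu$.*
3. *A finite word $z$ extends to a word of $L_t^{<\infty}$ iff $r_t(z):=(t-\mathrm{DS}(z))/\lambda^{|z|}$ lies in $R_t$.*

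*Proof.* A word $w\in L_t^{<\infty}$ has equal suffix sums at some positions $i<j$. Then $w[0..i)\,w[i..j)^\omega$ has sum $t$.

Item 1 holds because $\mathrm{DS}$ is linear and $u$ has finitely many suffix sums. By (1), the suffix sum of $w\in L_t^{<\infty}$ at position $i$ is $\mathrm{DS}(u[i..])$ plus the current state of $\mathcal A$ on $w-u$. So $R_t$ can be read off the reachable states of the product of $u$ and $\mathcal A$ that have an infinite safe continuation. This gives item 2.

If $z$ extends to a word of $L_t^{<\infty}$, then $r_t(z)$ is a suffix sum of that word. Conversely, if $r_t(z)=\mathrm{DS}(w[i..])$ with $w\in L_t^{<\infty}$, then $z\,w[i..]\in L_t^{<\infty}$. ∎

## 3 Minimizing the largest atom

**Theorem 4** (Resolution of the minimization problem).

1. *$A^{\inf}$ is rational. If it is positive, a randomized finite-memory strategy attains it.*
2. *$A^{\inf}$ is computable in time $2^{\mathrm{poly}(|\mathcal M|,q,\mu)}$. Whether it is zero is decidable in pseudo-polynomial time.*
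3. *For unary inputs, deciding whether $A^{\inf}\le\theta$ for a given rational $\theta$ is EXPTIME-complete. Hardness holds for every fixed $\lambda$, with labels in $\{0,1\}$ and a single binary decision in each play.*

The value $0$ need not be attained. Suppose the controller may wait with reward $0$ for as long as it likes, and may once collect a final reward $1$. Then $A^{\inf}=0$. But there are only countably many payoffs, so every strategy has an atom.

The proof has three building blocks. We first replace each MEC by a single atom. We then show that finitely many targets suffice, which gives item 1. Finally we show how to find the few targets that matter, which gives item 2 and the upper bound in item 3. The lower bound is proved in Appendix A.

### 3.1 An end component leaves one atom

For each $s\in E$, fix an action $a(s)$ of its MEC and a successor $\mathit{next}(s)$ under that action. Iterating $\mathit{next}$ from $s$ produces a lasso of size at most $n$. Let $\varphi(s)$ be its sum, and put
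$$m(s):=\inf_\alpha\mathbb P_s^\alpha(\mathrm{DS}=\varphi(s)).$$

By Lemma 3(1) and Proposition 2(2), some deterministic finite-memory strategy $\beta_s$ minimizes the probability of $L^{<\infty}_{\varphi(s)}$ from $s$. By Proposition 1(1), it also minimizes the probability of the larger language $L_{\varphi(s)}$. Thus $\beta_s$ attains $m(s)$, which is rational and computable in pseudo-polynomial time.

**Lemma 5.** *The function $m$ is constant on each MEC. For every $s\in E$ and $\delta>0$, there is a finite-memory strategy from $s$ under which $\varphi(s)$ has probability $m(s)$, while every other atom has probability at most $\delta$ and lies within distance $\delta$ of $\varphi(s)$.*

*Proof.* Let $B$ be the MEC of $s$. Playing its actions uniformly gives a strongly connected chain on its state-action pairs. If this chain has no atom from any pair, then $m=0$ on $B$ and uniform play is the required strategy.

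Otherwise, by Proposition 1(2) and strong connectivity, all paths inside $B$ from a state $r$ have the same sum, namely $\varphi(r)$. Hence $\varphi(r)=\ell(r,a)+\lambda\varphi(r')$ for every transition of $B$. Playing an action $a$ of $B$ and then $\beta_{r'}$ shows that
$$m(r)\le\sum_{r'}P(r,a,r')\,m(r').$$
So the states of $B$ that maximize $m$ are closed under the transitions of $B$, and $m$ is constant on $B$.

Now draw $j$ uniformly from $\{J+1,\dots,2J\}$. Play the actions $a(\cdot)$ for $j$ steps, and then play $\beta_r$ from the state $r$ reached. This finite mixture of deterministic finite-memory strategies has finite memory: it suffices to store the components that are consistent with the history, together with their memory states.

The payoff is $\varphi(s)+\lambda^jZ_r$, where $Z_r$ is distributed as $\mathrm{DS}-\varphi(r)$ under $\beta_r$. It equals $\varphi(s)$ with probability $m(s)$, and it is always within $2\mu\lambda^J/(1-\lambda)$ of $\varphi(s)$. For $z\ne0$ the numbers $z\lambda^{-j}$ are distinct, so
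$$\mathbb P(\mathrm{DS}=\varphi(s)+z)\le\frac1J\sum_{r\in B}\sum_j\mathbb P(Z_r=z\lambda^{-j})\le\frac nJ .$$
Taking $J$ large proves the lemma. ∎

### 3.2 Finitely many targets suffice

The *frozen* MDP $\mathcal M^\circ$ agrees with $\mathcal M$ outside $E$. From $s\in E$ it moves surely to $\mathit{next}(s)$, with label $\ell(s,a(s))$. Only decisions before time $\tau$ matter in $\mathcal M^\circ$, so every strategy of $\mathcal M$ induces one of $\mathcal M^\circ$. Define
$$x^\alpha(t):=\mathbb E^\alpha_{\mathcal M^\circ}\big[\,m(s_\tau)\cdot\mathbf 1_{\mathrm{DS}=t}\,\big],$$
where $s_\tau$ is the state at time $\tau$. Note that $\sum_t x^\alpha(t)\le1$.

**Lemma 6.** $A^{\inf}=\inf_\alpha\sup_t x^\alpha(t)$.

*Proof.* The time $\tau$ is almost surely finite. Condition on the history up to $\tau$, and let $z$ be its trace. The frozen payoff is $t$ exactly when $r_t(z)=\varphi(s_\tau)$. In that case every continuation in $\mathcal M$ hits $t$ with probability at least $m(s_\tau)$. Hence $\mathbb P^\alpha_{\mathcal M}(L_t)\ge x^\alpha(t)$.

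Conversely, follow $\alpha$ until $\tau$ and then use Lemma 5. Every $t$ now has probability at most $x^\alpha(t)+\delta$. ∎

Apply Proposition 2(1) in $\mathcal M^\circ$ to $E^+=\{s\in E\mid m(s)>0\}$. If $E^+$ can be surely avoided, then $A^{\inf}=0$. **For the rest of Section 3, assume that it cannot.**

Under every strategy, the state at time $n$ then lies in $E^+$ with probability at least $\pi^n$. On this event, the frozen payoff is determined by the first $n$ steps, for which there are at most $(n|\mathit{Act}|)^n$ possibilities. Therefore, for every $\alpha$,
$$\sup_t x^\alpha(t)\ \ge\ \eta:=\frac{\pi^n\min_{s\in E^+}m(s)}{(n|\mathit{Act}|)^n}. \tag{2}$$
So $A^{\inf}\ge\eta>0$, which proves the claim about the zero test. Also, $1/\eta\le2^{\mathrm{poly}(|\mathcal M|,q,\mu)}$.

Let $H=n\lceil2/\eta^2\rceil$. Since $\pi^n\ge\eta$, every strategy satisfies
$$\mathbb P^\alpha(\tau>H)\le(1-\eta)^{H/n}\le\eta/2. \tag{3}$$
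Let $T_H$ be the finite set of payoffs of the plays of $\mathcal M^\circ$ with $\tau\le H$. We represent each of them by a lasso of size at most $H+n$. For $T\subseteq T_H$, put
$$c(T):=\inf_\alpha\max_{t\in T}x^\alpha(t),\qquad c(\emptyset):=0.$$
By (3), $x^\alpha(t)\le\eta/2$ for all $t\notin T_H$. Together with (2) and Lemma 6, this gives
$$A^{\inf}=c(T_H). \tag{4}$$

**Lemma 7.** *For $T\subseteq T_H$, the vectors $(x^\alpha(t))_{t\in T}$ form a rational polytope. The number $c(T)$, and a finite-memory strategy $\alpha_T$ with rational probabilities that attains it, are computable in time polynomial in $|T|$, $H$, $|\mathcal M|$, $q$ and $\mu$.*

*Proof.* The *profile* of a finite word $z$ is the partial map $t\mapsto r_t(z)$ on $T$, defined where $r_t(z)\in R_t$. By Lemma 3(3), an undefined entry stays undefined when $z$ is extended. So profiles are the states of a deterministic automaton.

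We count them. At most $1+\sum_t|R_t|$ profiles have fewer than two defined entries. If the entries of $t\ne t'$ are both defined, then
$$q^{-2(H+n)}\le|t-t'|=\lambda^{|z|}\,|r_t(z)-r_{t'}(z)|\le2\mu q\,e^{-|z|/q}.$$
This bounds $|z|$ polynomially. Such a profile is determined by $|z|$, one defined $t$, and $r_t(z)$, because these determine $\mathrm{DS}(z)$. By Lemma 3(2), there are polynomially many profiles in all.

Take the product of $\mathcal M$ with this automaton, and make the states over $E$ terminal. A play that stops in $s$ with trace $z$ has frozen payoff $t$ iff $r_t(z)=\varphi(s)$. In that case the entry of $t$ is defined, because $\varphi(s)$ is the sum of a lasso. So each $x^\alpha(t)$ is a rational linear function of the probabilities of the terminal states. Proposition 2(3) gives the polytope, and $c(T)$ is the optimum of a linear program of polynomial size. ∎

*Proof of Theorem 4(1).* Rationality follows from (4) and Lemma 7.

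For attainment, choose a positive $\delta\le\eta/2$ smaller than every nonzero $|r-\varphi(s)|$ with $s\in E$ and $r\in\bigcup_{t\in T_H}R_t$. Play $\alpha=\alpha_{T_H}$ until $\tau$, and then play the strategy of Lemma 5. A target outside $T_H$ has probability at most $\eta/2+\delta\le A^{\inf}$.

Let $t\in T_H$, and consider a history that stops in $s$ with trace $z$ and $r_t(z)\ne\varphi(s)$. Suppose that $r_t(z)$ is an atom of the continuation. By Proposition 1(1), $z$ then extends to a word of $L_t^{<\infty}$, so $r_t(z)\in R_t$. But Lemma 5 places this atom within $\delta$ of $\varphi(s)$, contradicting the choice of $\delta$. Hence such histories contribute nothing, and $t$ has probability exactly $x^\alpha(t)\le A^{\inf}$. ∎

### 3.3 Finding the targets that matter

The set $T_H$ may be doubly exponential even for unary inputs. To avoid listing it, we use the following lemma, proved in Appendix A.

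**Lemma 8.** *Given a finite-memory strategy $\alpha$ with rational probabilities, one can compute a subset of $T_H$ of size at most $2n|F|^2/\eta$ that contains every $t$ with $x^\alpha(t)\ge\eta$. The time is polynomial in $1/\eta$, $|\mathcal M|$, $q$, $\mu$ and the size of $\alpha$.*

*Proof of Theorem 4(2).* Apply the minimax theorem to the polytope of Lemma 7 for $T_H$. By (4), there is a probability distribution $y$ on $T_H$ with
$$\sum_t y(t)\,x^\alpha(t)\ge A^{\inf}\quad\text{for every }\alpha. \tag{5}$$
Let $T^*$ be its support. For $\alpha=\alpha_{T_H}$, inequality (5) forces $x^\alpha(t)=A^{\inf}$ for all $t\in T^*$. Hence $|T^*|\le1/A^{\inf}\le1/\eta$.

The algorithm starts with $T=\emptyset$. In each round it computes $\alpha_T$ and adds to $T$ the set that Lemma 8 returns for $\alpha_T$.

Suppose that $c(T)<A^{\inf}$ at the start of a round. By (5), some $t\in T^*$ has $x^{\alpha_T}(t)\ge A^{\inf}\ge\eta$. This $t$ is not yet in $T$, and the round adds it. So there are at most $1/\eta$ such rounds.

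The value $c(T)$ never decreases and never exceeds $A^{\inf}$. It therefore equals $A^{\inf}$ after $\lceil1/\eta\rceil$ rounds. Throughout, $|T|=O(n|F|^2/\eta^2)$, so the total time is polynomial in $1/\eta$, $|\mathcal M|$, $q$ and $\mu$. ∎

## 4 Maximizing the largest atom

**Theorem 9** (Atoms and zero variance). *We have $A^{\mathsf{FM}\text{-}\sup}=1$ iff some finite-memory strategy makes the payoff constant. Deciding whether $A^{\mathsf{FM}\text{-}\sup}=1$ and deciding whether $A^{\mathsf{FM}\text{-}\sup}>0$ are both EXPSPACE-complete, and PSPACE-complete for unary inputs.*

*The lower bounds hold for every fixed $\lambda$, even under the promise that either a finite-memory strategy makes the payoff constant or no strategy at all has an atom.*

**Theorem 10** (The value).

1. *Given a rational $\varepsilon>0$, one can approximate $A^{\mathsf{FM}\text{-}\sup}$ within $\varepsilon$, and compute a rational target and a deterministic finite-memory strategy that are $\varepsilon$-optimal for it.*
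2. *If $1/\lambda$ is an integer, then $A^{\sup}=A^{\mathsf{FM}\text{-}\sup}$.*
3. *For every fixed $\lambda$, it is undecidable whether $A^{\mathsf{FM}\text{-}\sup}>1/2$, even with labels in $\{0,1\}$. The same holds for $A^{\sup}$.*

The hardness claims are proved in Appendix A. The following example shows why the method of Section 3 cannot apply.

**Example.** Let $\lambda=1/3$, so that distinct bit sequences have distinct sums. The controller chooses reward bits $b_0b_1\cdots$. Three independent samplers each stop with probability $1/2$ at every step and record the current bit. Once all have stopped, the controller keeps control if the first recorded $1$ and the other two did not both record $1$. Otherwise, all later rewards are fair random bits.

The best probability of hitting the target $\mathrm{DS}(b_0b_1\cdots)$ is $\xi(1-\xi^2)$, where $\xi=\sum_i b_i2^{-i-1}$. Under finite memory, the available targets are the sums of lassos, and these correspond to rational $\xi$. So $A^{\mathsf{FM}\text{-}\sup}=2/(3\sqrt3)$. This value is irrational, and no finite-memory strategy attains it.

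### 4.1 Replacing the target by a word

For a finite or infinite word $u$ over $\Sigma$, let $v(u)$ be the supremum, over strategies, of the probability that $\mathcal A$ stays safe on $w-u$ for $|u|$ steps. Here $w$ is the trace of the play. This is a time-dependent safety problem on the set of *positions* $X=S\times F$. For finite $u$, backward induction computes $v(u)$ and an optimal deterministic strategy that depends only on time and position. Put $k=|X|$ and $W=2^k$.

**Lemma 11.** $A^{\mathsf{FM}\text{-}\sup}=\sup\{v(u)\mid u\text{ a lasso over }\Sigma\}$.

*Proof.* Let $t$ be an atom of a finite-memory strategy. By Proposition 1(1) and Lemma 3, $t=\mathrm{DS}(u)$ for a lasso $u$, and $t$ has probability at most $v(u)$. Conversely, for a lasso $u$, Proposition 2(2) gives a deterministic finite-memory strategy that hits $\mathrm{DS}(u)$ with probability $v(u)$. ∎

**Lemma 12.** *Let $N=W(\lfloor k/(\varepsilon\pi^W)\rfloor+1)$. From any $u\in\Sigma^N$ one can compute a lasso $u'$ with $v(u')\ge v(u)-\varepsilon$.*

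*Proof.* Fix an optimal strategy for $u$ as above. Let $\nu_i(x)$ be the probability of being safe and in position $x$ at time $i$. The total mass $\nu_i(X)$ is nonincreasing, from $1$ down to $v(u)$. So in some interval $[i,i+W]$ it drops by less than $\varepsilon\pi^W/k$.

Let $Y_0=\{x\mid\nu_i(x)\ge\varepsilon/k\}$. No play that is in $Y_0$ at time $i$ becomes unsafe within $W$ steps, since this alone would cause a drop of at least $\varepsilon\pi^W/k$. Let $Y_j\subseteq X$ be the set of positions that these plays can occupy at time $i+j$. There are $j<j'\le W$ with $Y_j=Y_{j'}$. Put
$$u'=u[0..i+j)\;u[i+j..i+j')^\omega,$$
and repeat the decisions of the strategy with the same period. Every play that is in $Y_0$ at time $i$ then stays safe forever. Hence $v(u')\ge\nu_i(X)-\varepsilon\ge v(u)-\varepsilon$. ∎

*Proof of Theorem 10(1) and (2).* Extending a word cannot increase $v$. So Lemmas 11 and 12 give
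$$A^{\mathsf{FM}\text{-}\sup}\le\max_{u\in\Sigma^N}v(u)\le A^{\mathsf{FM}\text{-}\sup}+\varepsilon. \tag{6}$$
Applying Lemma 12 to a maximizer yields a lasso, and hence the target and the strategy.

Now let $1/\lambda$ be an integer, and let $t$ be an atom of an arbitrary strategy. Pick any $u\in L_t$. For every $w\in L_t$, the suffix sums of $w-u$ are the numbers $-\lambda^{-i}\,\mathrm{DS}((w-u)[0..i))$. These are bounded integers, so $w-u\in L(\mathcal A)$. The probability of $t$ is therefore at most $v(u[0..N))$, and (6) applies for every $\varepsilon$. ∎

### 4.2 Atoms and zero variance

*Proof of Theorem 9, characterization and upper bounds.* Define a graph on the subsets of $X$. There is an edge $Y\to Y'$ if, for some $e\in\Sigma$, every $(s,c)\in Y$ has an action $a$ such that
$$\big(s',\ (c+e-\ell(s,a))/\lambda\big)\in Y'\quad\text{whenever }P(s,a,s')>0.$$

Suppose that a cycle is reachable from $\{(s_{\mathsf{init}},0)\}$. The letters along the path and the cycle form a lasso $u$. The actions form a finite-memory strategy all of whose plays have payoff $\mathrm{DS}(u)$. So $A^{\mathsf{FM}\text{-}\sup}=1$.

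Conversely, suppose that $A^{\mathsf{FM}\text{-}\sup}=1$. By Lemma 11, some $u\in\Sigma^W$ has $v(u)>1-\pi^W$. An optimal deterministic strategy for $u$ is then surely safe for $W$ steps. Its sets of reachable positions form a path with $W+1$ vertices, which contains a cycle.

Reachability of a cycle is decidable in space polynomial in $k$ and $|\mathcal M|$. Since $k$ is pseudo-polynomial, this gives both upper bounds for value $1$.

For positivity, we show that $A^{\mathsf{FM}\text{-}\sup}>0$ iff some reachable state has value $1$. If such a state exists, the controller tries to follow a fixed path to it and then makes the payoff constant. Conversely, suppose that a finite-memory strategy has an atom. The induced finite chain almost surely enters a bottom strongly connected component, along one of countably many finite paths. So the payoff from some reachable state of such a component has an atom. By Proposition 1(2), that payoff is constant. ∎

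**Remark.** Deciding whether $A^{\sup}=1$ is TDS-hard. Take an instance with alphabet $\Sigma$ and target $a/b$. Let a fair coin choose between a path with trace $a0^\omega$ and a state in which the controller freely picks labels from $b\Sigma$. Then $A^{\sup}=1$ if the instance is positive, and $A^{\sup}=1/2$ otherwise.

## 5 Conclusion

Leaving the target free separates minimization from maximization. The least achievable largest atom is rational and computable over all strategies, although TDS is open. The greatest one under finite memory can be approximated, but its threshold problem is undecidable.

Two complexity questions remain. For binary inputs our algorithm for $A^{\inf}$ takes doubly exponential time, while our lower bound is EXPTIME. Approximating $A^{\mathsf{FM}\text{-}\sup}$ is EXPSPACE-hard by Theorem 9, and the elementary upper bound that follows from Lemma 12 is much larger.

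## A Proofs

### Proof of Lemma 8

Let $w$ be the random trace of $\mathcal M^\circ$ under $\alpha$. For $z\in\Sigma^i$, let $h(z)$ be the probability that $\mathcal A$ stays safe on $w[0..i)-z$. It is computed by dynamic programming over the state, the memory and the state of $\mathcal A$.

Let $Z_0$ contain the empty word. To obtain $Z_{i+1}$, take the one-letter extensions $z$ of words of $Z_i$ that have $h(z)\ge\eta/2$, and keep one for each value of $\mathrm{DS}(z)$. By (1), a fixed $w$ is counted in $h(z)$ for at most $|F|$ words $z\in Z_i$. Hence $|Z_i|\le2|F|/\eta$.

For each $z\in Z_H$, output the payoffs of the plays consistent with $\alpha$ that have $\tau\le H$ and keep $\mathcal A$ safe on $w[0..H)-z$. By (1), such a payoff is determined by the states of $\mathcal M^\circ$ and $\mathcal A$ at time $H$. So there are at most $n|F|$ of them for each $z$. The dynamic program finds them together with witnessing lassos. This gives the size and time bounds.

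Now let $x^\alpha(t)\ge\eta$. By (3), the event "$\tau\le H$ and $\mathrm{DS}(w)=t$" has probability at least $\eta/2$. On this event $w$ is a lasso. By Lemma 3(1), we then have $w-u\in L(\mathcal A)$ for *every* lasso $u$ with sum $t$. Thus $h\ge\eta/2$ on all prefixes of all such lassos.

Replacing a prefix of such a lasso by a word of the same length and sum gives another such lasso. By induction, each $Z_i$ contains a prefix of one of them. For $i=H$, this shows that $t$ is output. ∎

### A convention for the lower bounds

Fix $\lambda$ and a sufficiently large constant $\Delta$ with $\lambda^\Delta<1/2$. An MDP *prints* the bits $b_1b_2\cdots$ if its label at time $j\Delta$ is $b_j$ and all its other labels are $0$. The steps in between are used for choices. Distinct printed sequences have distinct payoffs. In particular, plays that end by printing fair random bits forever contribute to no atom. From here on, $n$, $k$ and $N$ are local to each proof.

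### Proof of Theorem 4(3), hardness

Balaji et al. [2] proved that the following problem is EXPTIME-hard. The input is an MDP with rational rewards $\rho(s,a)$, a discount factor $\gamma\in(0,1]$, a state $s_0$, an action $a_0$, and a horizon $h$ in binary. The question is whether some policy that maximizes the expected $h$-step reward from $s_0$ begins with $a_0$. After an increasing affine change, the rewards lie in $[0,1/h]$.

*A chain of linear systems.* Choose the least $n$ with $2^n-2\ge h$. For $1\le j<2^n$, introduce a vector $z_j=(V_j,y_j,G_j)\in[0,1]^k$. Here $V_j$ is indexed by states, $y_j$ is indexed by state-action pairs, and $G_j$ is a scalar. For $1\le j\le h$, the system $\Pi_j$ on $(z_j,z_{j+1})$ consists of
$$V_j(s)\ge\rho(s,a)+\gamma\sum_{s'}P(s,a,s')V_{j+1}(s')\quad\text{for all }s,a,$$
$$\sum_{a'}y_{j+1}(s',a')=\sum_{s,a}y_j(s,a)P(s,a,s')\quad\text{for all }s',$$
$$G_j=\sum_{s,a}y_j(s,a)\rho(s,a)+\gamma G_{j+1}.$$
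The system $\Pi_1$ also requires that $y_1$ is the unit mass at $(s_0,a_0)$ and that $G_1\ge V_1(s_0)$. The system $\Pi_h$ also requires $G_{h+1}=0$. For $j=0$ and $j>h$, the system $\Pi_j$ is empty.

In any solution, $V_1(s_0)$ is at least the optimal value, and $G_1$ is the value of a policy that begins with $a_0$. So $a_0$ is optimal. Conversely, if $a_0$ is optimal, the optimal values and the state-action distributions of an optimal policy beginning with $a_0$ give a solution.

Pad every system to exactly $K$ inequalities, each of the form $\sum_\zeta c_\zeta\,\zeta\le d$, where $\zeta$ ranges over its $2k$ variables. Scale them so that $|c_\zeta|,|d|\le1/4$.

*The MDP.* A play proceeds as follows.

1. Chance picks a coordinate $i$ uniformly, and picks $r\in\{0,\dots,n-1\}$ with probability $2^{n-1-r}/(2^n-1)$. It prints a uniform word $x\in\{0,1\}^{n-1-r}$. The number $j$ with binary expansion $x10^r$ is then uniform in $\{1,\dots,2^n-1\}$.
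2. The controller picks a bit $b$.
3. A fair coin decides whether to print $10^r$ or $01^r$. The printed $n$-bit number $j'$ is thus $j$ or $j-1$.
4. Chance picks an inequality $e$ of $\Pi_{j'}$ uniformly and prints a fixed-length code for it.
5. Let $\zeta$ be the variable $z_j(i)$. With probability $\frac12+c_\zeta b-\frac d{2k}$, using the coefficients of $e$, the play prints $0^\omega$. Otherwise it prints fair random bits forever.

The system $\Pi_{j'}$ depends only on how $j'$ compares with $1$ and $h$, and this can be tracked while printing. So the states need not store $x$, and the MDP has polynomial size.

At step 2, the history carries exactly the information $(j,i)$. Strategies therefore correspond to assignments of the variables, with $z_j(i)$ the probability of choosing $b=1$.

The only possible atoms are the printed sequences $j'e\,0^\omega$. Put $\kappa=1/(2Kk(2^n-1))$. For $1\le j'\le2^n-2$, such a sequence has probability
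$$\kappa\Big(k+\sum_\zeta c_\zeta\,\zeta-d\Big).$$
For $j'\in\{0,2^n-1\}$ only $k$ variables contribute, so the probability is at most $\kappa k$. By compactness of the set of assignments, $A^{\inf}\le\kappa k$ iff the systems have a common solution. ∎

### Proof of Theorem 9, hardness

*The source problem.* A *monitor with period $N$* is a deterministic safety automaton over $\Gamma=\{0,\dots,K-1\}$, where $K\ge2$. With each letter it receives a flag saying whether the number of letters read, including this one, is a multiple of $N$. The problem asks whether some infinite word has all its suffixes accepted. These words form an $\omega$-regular language, so if one exists then a lasso exists.

We claim that the problem is EXPSPACE-hard for $N=2^n$ with $n$ in unary, and PSPACE-hard for $N$ in unary. Take a deterministic space-bounded decider and its input. Build a machine on $N-1$ cells that simulates the decider while incrementing a binary clock on a second track. It halts if the decider rejects, and keeps only the clock running if the decider accepts. On overflow, it rewrites the initial configuration and restarts. Each routine uses a bounded number of full sweeps, so it terminates whatever the tape contains.

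Choose $N$ large enough that the decider fits on the tape and finishes before the clock overflows. If the decider accepts, the new machine has an infinite run. If it rejects, the new machine halts from every configuration.

Encode runs as $\#C_0\#C_1\cdots$, in blocks of length $N$. A monitor of polynomial size can check three conditions on a suffix:

- Exactly one of the first $N$ letters is $\#$.
- If the first letter is $\#$, exactly one of the first $N$ letters carries the head.
- The letter at position $N+2$ follows from those at positions $0,\dots,4$ by the local rule of the machine. No letter is allowed if the machine halts there.

An infinite run passes these checks on all suffixes. Conversely, a word that passes them on all suffixes encodes an infinite run from its first $\#$ onwards. This proves the claim.

*Storing $n$ bits in the payoff.* Let $N=2^n$. Take $D=O(\log K)$ with $\kappa:=\lambda^D<1/(3K)$. A *round* has $D$ steps. In round $i$ the controller picks $(e_i,y_i,x_i)\in\Gamma\times\{0,1\}^2$. The first step of the round has label
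$$q^{Dn}(e_i+Ky_i)-p^{Dn}Kx_i,$$
which has polynomially many bits. The other steps have label $0$. With $x_i=0$ for $i<0$, the payoff is
$$q^{Dn}\sum_{i\ge0}\kappa^ig_i,\qquad\text{where }g_i:=e_i+K(y_i-x_{i-n}).$$
The *digits* $g_i$ lie in $[-K,2K-1]$. Since $\kappa<1/(3K)$, the payoff determines all of them. Moreover, $g_i\in\Gamma$ iff $y_i=x_{i-n}$. In that case $g_i=e_i$, and we call the round *honest*.

*The MDP.* A *phase* consists of $n$ rounds, which must all use the same letter $e$. There are three kinds.

- *Idle:* all bits $x_i$ and $y_i$ are $0$.
- *Count:* the bits $y_i$ are free and spell a number $y$, least significant bit first. The bits $x_i$ must spell $y+1\bmod2^n$, which one carry bit enforces. The monitor reads $e$, and its flag is raised iff the addition overflows.
- *Flush:* the bits $y_i$ are free and all bits $x_i$ are $0$.

The first phase is idle. The end of an idle or flush phase is a *checkpoint*. There, a fair coin selects either an idle phase or a count phase with the monitor reset. After a count phase in which the monitor rejects, the play enters a sink, where $x_i=y_i=0$ and the $e_i$ are fair random bits. After any other count phase, a fair coin selects count or flush.

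This MDP has polynomial size. In honest play, the $j$-th consecutive count phase reads $j-1\bmod N$, so the flags are correct.

*Positive instances.* Let $u$ be a lasso all of whose suffixes are accepted. The controller plays honestly and uses the letter $u[j]$ in phase $j$. This is always allowed and needs finite memory. The monitor never rejects, and the digits do not depend on the coins. So the payoff is constant.

*Negative instances.* By König's lemma, there is $R$ such that every word of length $R$ has a suffix that the monitor rejects. Fix any strategy and any possible payoff $t$, with digit sequence $g$. A play *fails* when it produces a digit that disagrees with $g$ or enters the sink. After failing, it hits $t$ with probability $0$.

Consider a checkpoint and the digits of $g$ for the next $R$ phases. If they are not $R$ blocks, each repeating one letter of $\Gamma$, then $R$ idle phases cause failure. Otherwise they spell a word of length $R$, which has a rejected suffix. Let the coins select idle until that suffix begins, and count from then on. Unless the play fails earlier, it is honest and feeds this suffix to the monitor, so it enters the sink.

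Thus, from every checkpoint, the play fails within $R$ phases with probability at least $2^{-R}$. Almost every play that avoids the sink has infinitely many checkpoints. So the play fails almost surely, and $t$ is not an atom.

*Unary inputs.* For $N$ in unary, keep the counter in the state, drop the bits $x_i$ and $y_i$, and use $e_i$ as the label. The same argument gives PSPACE-hardness. ∎

### Proof of Theorem 10(3)

We reduce from Post's correspondence problem, using the constructions of [4, 14]. Let $h_1,h_2\colon I^*\to\{1,2\}^*$ be morphisms, and read their values as numbers in base $3$. Put
$$f(z)=\mathbf 1_{|z|>0}-(h_1(z)-h_2(z))^2.$$
Then $f(z)>0$ iff $z$ is a solution. Consider the monomials of degree at most $2$ in $h_1(z)$ and $h_2(z)$, together with $\mathbf 1_{|z|>0}$. Appending a letter transforms them by an integer linear map. So $f(z)=(1,0,\dots,0)\,M_{z[0]}\cdots M_{z[|z|-1]}\,\beta$ for integer matrices $M_i$ and an integer vector $\beta$. Let the integer $K$ exceed all absolute row sums of the $M_i$ and all $|\beta_j|$.

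Define a probabilistic automaton over $I\cup\{\#\}$. It has states $(j,\sigma)$ with $\sigma=\pm1$, initial state $(1,+1)$, and two absorbing states *yes* and *no*.

- On $i\in I$, it moves from $(j,\sigma)$ to $(j',\sigma\cdot\operatorname{sign}M_i(j,j'))$ with probability $|M_i(j,j')|/K$. The remaining probability, which is at least $1/K$, is split equally between *yes* and *no*.
- On $\#$, it moves from $(j,\sigma)$ to *yes* with probability $(1+\sigma\beta_j/K)/2$, and otherwise to *no*.

On an infinite word that begins with $z\#$, where $z\in I^*$, the automaton avoids *no* with probability $\frac12+f(z)/(2K^{|z|+1})$. On a word without $\#$, it avoids *no* with probability $\frac12$.

In the MDP, the controller repeatedly picks a letter. A fixed-length code of the letter is printed, and the automaton reads the letter. Once *no* is reached, fair random bits are printed forever.

A target can be an atom only if it is the payoff of the code of an infinite word, and this word is unique. The best strategy for that target is to play the word, and it succeeds with the probability of avoiding *no*.

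If there is no solution, then $A^{\sup}\le1/2$. If $z$ is a solution, playing $z\#^\omega$ shows that $A^{\mathsf{FM}\text{-}\sup}>1/2$. ∎
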